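# The Price of Polynomial Time in Multi-Objective ε-Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian bandit with $K$ arms and $M$ objectives, where each pull reveals a reward for every objective. Chen et al. (2025) identify the best arm of every objective with an asymptotically optimal number of pulls by solving one linear program per step. We ask whether optimality remains tractable when an $\varepsilon$-good arm is accepted for each objective. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it does not: polynomial-time policies with polynomial lower-order terms lose a worst-case factor of exactly two in sample complexity. If every objective has at most $k$ arms with gap below $\varepsilon$, the optimal factor is $2-\sqrt{8/k}+O(1/k)$, and it exceeds one already for $k=2$. The cause is that the best arms need not be the cheapest answer to certify. We show that recommending them costs at most a factor $\big((\sqrt{2M}+1)/(\sqrt M+\sqrt2)\big)^2$. This bound is sharp whenever $2M$ is a perfect square, and equals $9/8$ for two objectives.

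## 1 Introduction

In multi-objective best arm identification (Chen, Karthik, Chee and Tan, 2025), a learner pulls arms that return $M$-dimensional rewards. It must name the best arm of each objective with error probability at most $\delta$. There are $K^M$ possible answers, which Chen et al. point out as an obstacle to adapting earlier algorithms. Only one answer is correct, however, and the optimal sampling proportions solve a convex program.

This paper studies the same problem with a tolerance $\varepsilon>0$: any arm within $\varepsilon$ of the best is accepted. A correct answer is still trivial to compute from the means. Our question is whether an efficient policy can still be optimal.

**Motivation.** Suppose that ten advertisements perform almost equally well on two audiences, and that each audience has a different favourite. Certifying an advertisement means comparing it with all the others, so it must be shown more often than they are. Certifying the two favourites takes about $36\varepsilon^{-2}\log(1/\delta)$ pulls. Certifying one advertisement for both audiences takes about $32\varepsilon^{-2}\log(1/\delta)$. It therefore pays to coordinate the answers across objectives. We determine how much coordination can save, and how much of the saving is available in polynomial time.

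### 1.1 Overview of Existing Works

Garivier and Kaufmann (2016) found the asymptotic sample complexity of best arm identification. Degenne and Koolen (2019) treated problems with several correct answers, where the complexity is that of the answer cheapest to certify. Their Sticky Track-and-Stop algorithm is asymptotically optimal, but it searches over the answer set. For one Gaussian objective with a tolerance, the best arm is a cheapest answer, and efficient optimal policies exist (Garivier and Kaufmann, 2021; Jourdan et al., 2023).

The closest earlier work is that of Jourdan and Degenne (2022). They show that in linear bandits the answer with the highest mean can be more expensive to certify than another correct answer. They measure the loss numerically, and remark that optimising over a combinatorial set of answers is impractical. In our setting the effect arises with no structure linking the means. We bound it sharply and prove that efficient policies cannot avoid it.

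On the computational side, Tzeng et al. (2023) attain optimality in polynomial time for combinatorial semi-bandits with a unique answer. Crepon et al. (2024) ask about the complexity of the optimisation problem underlying Pareto front identification. Xue et al. (2026) seek a few arms that jointly serve many objectives, a task in which computing the answer from known means is already a covering problem. Our task puts no limit on the number of recommended arms, and the covering problem comes from the sampling cost alone.

### 1.2 Our Contributions

Let $R_k$ be the infimum of the factors by which polynomial-time policies exceed the optimal sample complexity when each objective has at most $k$ arms with gap below $\varepsilon$ (Definition 2.1). Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove

$$
R_1=1,\qquad R_2>1,\qquad R_k=2-\sqrt{8/k}+O(1/k),\qquad R_\infty=2. \tag{1}
$$

The lower bounds come from hypergraph vertex cover. The upper bounds hold unconditionally for one policy that does not know $k$. Its main ingredient is a rounding step that extrapolates the solution of a linear program away from a capped allocation. We also bound the cost of recommending the best arms, sharply for infinitely many $M$.

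## 2 Preliminaries and Problem Setup

An instance is a matrix $v=[\mu_{i,m}]\in\mathbb R^{K\times M}$ with $K\ge2$. Ties are allowed. Pulling arm $i$ returns $(\mu_{i,m})_{m\in[M]}$ plus independent standard normal noise. The gaps are $\Delta_{i,m}=\max_j\mu_{j,m}-\mu_{i,m}$.

A policy pulls arms adaptively, stops at time $\tau$, and recommends $\widehat I=(\widehat i_1,\dots,\widehat i_M)$. The recommendation is correct if $\Delta_{\widehat i_m,m}\le\varepsilon$ for all $m$. The policy is *$(\varepsilon,\delta)$-PAC* if, on every instance, it stops almost surely and errs with probability at most $\delta$. Throughout, $\delta\le1/3$ and $L=\log(1/\delta)$.

Arm $a$ is a *candidate* for objective $m$ if $\Delta_{a,m}<\varepsilon$. The *width* of $v$ is the largest number of candidates of an objective. Define the *margins* and their normalised squares by

$$
\gamma_{a,i,m}=\mu_{a,m}-\mu_{i,m}+\varepsilon,\qquad d_{a,i,m}=(\gamma_{a,i,m}/\varepsilon)^2 .
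$$

The allocations that certify a candidate $a$ for objective $m$ form the set

$$
F_{m,a}=\Big\{n\in(0,\infty)^K:\ \frac1{n_a}+\frac1{n_i}\le d_{a,i,m}\ \text{ for all } i\ne a\Big\}.
$$

This set is convex and closed under increasing any coordinate. Let $F_m$ be the union of the sets $F_{m,a}$ over the candidates $a$. Writing $|n|=\sum_i n_i$, put

$$
c(v,I)=\frac2{\varepsilon^2}\min\Big\{|n|:n\in\bigcap_mF_{m,i_m}\Big\},\qquad
c^*_\varepsilon(v)=\min_{I\in[K]^M}c(v,I),
$$

with $c(v,I)=\infty$ if some $i_m$ is not a candidate. Equivalently, a finite $c(v,I)$ is the least $|n|$ subject to

$$
\frac1{n_{i_m}}+\frac1{n_i}\le\frac{\gamma_{i_m,i,m}^2}{2}\qquad\text{for all } m \text{ and } i\ne i_m. \tag{2}
$$

At $\varepsilon=0$, with $I$ the vector of best arms, (2) gives the constant $c^*(v)$ of Chen et al. (2025).

**Definition 2.1.** A policy is a randomised algorithm that receives $K$, $M$ and rational $\varepsilon,\delta$, and reads binary digits of the rewards on demand.

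* It is *polynomial-time* if its first $t$ steps take time polynomial in $t$, $K$, $M$, $1/\varepsilon$, and the bit lengths of $\varepsilon$, $\delta$ and the integer parts of the rewards.
* It *has ratio $R$* on a class of instances if it is $(\varepsilon,\delta)$-PAC and there are a polynomial $Q$ and a constant $\beta<1$ such that, for all $\varepsilon,\delta$ and all $v$ in the class,

$$
\mathbb E_v[\tau]\le R\,c^*_\varepsilon(v)\,L+Q(K,M,1/\varepsilon)\,L^\beta . \tag{3}
$$

Let $R_k$ be the infimum of the ratios of polynomial-time policies on instances of width at most $k$. Define $R_\infty$ likewise for all instances.

**Remark 1.** Some restriction on the remainder in (3) is necessary. Otherwise a policy could examine one answer per pull, and finish an exhaustive search at a cost of $K^M$ pulls that is invisible as $\delta\downarrow0$.

One increasing function governs several of our results. For real $q\ge1$, let

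$$
\rho(q)=\Big(\frac{\sqrt{2q}+1}{\sqrt q+\sqrt2}\Big)^2=\Big(\sqrt2-\frac1{\sqrt q+\sqrt2}\Big)^2=2-\sqrt{8/q}+O(1/q). \tag{4}
$$

## 3 Lower Bounds

We first record a finite-confidence form of the lower bound of Degenne and Koolen (2019).

**Proposition 3.1.** *For every $(\varepsilon,\delta)$-PAC policy, every instance $v$ and every $\zeta\in(0,1)$,*

$$
\mathbb P_v\big(\tau<(1-\zeta)\,c(v,\widehat I)\,L\big)\le\frac{6MK^2}{\zeta}\,\delta^{\zeta^2/16}.
$$

*In particular, $\liminf_{\delta\downarrow0}\mathbb E_v[\tau]/L\ge c^*_\varepsilon(v)$.*

The proof is in Appendix B. The bound takes effect at values of $L$ small enough for a policy to be simulated in polynomial time. This leads to the following result, proved in Appendix C.

**Theorem 3.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then*

$$
R_2>1.015,\qquad R_3>1.06,\qquad R_k\ge\rho(k-2)\ \ (k\ge4),\qquad R_\infty\ge2 .
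$$

*Under the Unique Games Conjecture, moreover, $R_2\ge33/32$ and $R_k\ge\rho(k-1)$ for $k\ge3$. These bounds hold even if (3) is required only for $\varepsilon=1$, means in $[-2,1]$, and unique best arms.*

## 4 Achievability: Proposed Method

### 4.1 The Cost of Recommending the Best Arms

By Proposition 3.1, a policy that recommends the best arms $I^*$ with probability tending to one needs $(1-o(1))c(v,I^*)L$ pulls. The next theorem, proved in Appendix D, compares this with the optimum.

**Theorem 4.1.** *For every instance $v$ and every vector $I^*$ of best arms,*

$$
c(v,I^*)\le\rho(M)\,c^*_\varepsilon(v).
$$

*If $2M$ is a perfect square, no smaller constant is valid, even for instances with unique best arms.*

**Remark 2.** Small width does not reduce this cost. Take arms $0,1,\dots,2M$. In objective $m$, give arms $0,2m-1,2m$ the means $0,\xi,0$, and give all others the mean $-\varepsilon$. As $\xi\downarrow0$, the best arms require $|n|\ge4M$, while the common answer $0$ requires at most $(1+\sqrt{2M})^2$. The ratio tends to two as $M\to\infty$, although the width is three.

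### 4.2 Surrogate Allocation and Rounding

We describe a routine $\mathrm{Plan}(v,\varepsilon,J)$ for a known instance and an integer $J\ge2$. It returns an answer $I$ and an allocation $n\in\bigcap_mF_{m,i_m}$.

For an objective $m$, a candidate $a$ and $j\in[J-1]$, set $x=(j/J)\min_{i\ne a}d_{a,i,m}$. Define $n^{m,a,j}\in F_{m,a}$ by

$$
n^{m,a,j}_a=\frac1x,\qquad n^{m,a,j}_i=\frac1{d_{a,i,m}-x}\quad(i\ne a).
$$

The *surrogate allocation* $\bar n$ solves the linear program

$$
\min|n|\quad\text{subject to}\quad n\ge\sum_{a,j}\pi_{m,a,j}\,n^{m,a,j},\quad \sum_{a,j}\pi_{m,a,j}=1\quad(m\in[M]),\qquad\pi\ge0. \tag{5}
$$

This discretises the usual convex hull relaxation of a disjunction (Balas, 1979). In particular $\bar n\in\operatorname{conv}F_m$ for every $m$. Let $n^\circ$ solve (5) with $a$ restricted to one best arm per objective. By convexity, $n^\circ$ certifies those arms.

The surrogate allocation need not certify any answer. To repair it, define coordinatewise

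$$
\Phi_\kappa(n)=(4-2\kappa)\,n-2\min\{n,1\},\qquad 0\le\kappa<1 .
$$

Among $n^\circ$ and the vectors $\Phi_{j/J}(\bar n)$, $0\le j<J$, Plan returns the one of least total that lies in $\bigcap_mF_m$, together with an answer that it certifies. Membership is checked one objective at a time, so Plan runs in time polynomial in $J$ and the size of its input.

**Lemma 4.2 (Rounding).** *There is an absolute constant $C\ge3$ with the following property. Put $\kappa_k=\sqrt8/(\sqrt k+C)$. If objective $m$ has at most $k$ candidates and $n\in\operatorname{conv}F_m$, then $\Phi_\kappa(n)\in F_m$ for all $\kappa\in[0,\kappa_k]$.*

The proof is in Appendix E.

### 4.3 Arm Selection, Stopping and Recommendation Rules

Our policy, Plan-and-Verify, follows the explore-then-verify pattern of Karnin (2016). Set

$$
J=\lceil24L^{1/3}\rceil,\quad \eta=1/J,\quad \widehat\varepsilon=(1-4\eta)\varepsilon,\quad \ell=\log(2KML),\quad L'=(\sqrt{L+1}+\sqrt\ell)^2 .
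$$

Rewards are read to accuracy $\eta\varepsilon/2$. Each stage uses only its own samples.

1. **Plan.** Pull each arm $\lceil8\ell/(\eta\varepsilon)^2\rceil$ times and form the empirical instance $\widehat v$. Compute $(I,n)=\mathrm{Plan}(\widehat v,\widehat\varepsilon,J)$.
2. **Verify.** Pull each arm $i$ exactly $N_i=\lceil2n_iL'/\widehat\varepsilon^{\,2}\rceil$ times, obtaining empirical means $\widetilde\mu$. Stop and recommend $I$ if, for all $m$ and $i\ne i_m$,
$$
\widetilde\mu_{i_m,m}-\widetilde\mu_{i,m}+(1-\eta)\varepsilon\ \ge\ \sqrt{2(L+1)\big(N_{i_m}^{-1}+N_i^{-1}\big)}. \tag{6}
$$
3. **Fall back.** Otherwise pull each arm $\lceil32\varepsilon^{-2}\log(4KM/\delta)\rceil$ times and recommend the empirical best arms.

### 4.4 Performance of Plan-and-Verify

Let $\alpha_1=1$ and $\alpha_k=2-\kappa_k$ for $k\ge2$.

**Theorem 4.3.** *Plan-and-Verify is polynomial-time and $(\varepsilon,\delta)$-PAC. On every instance of width at most $k$,*

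$$
\mathbb E_v[\tau]\le\min\{\alpha_k,\rho(M)\}\,c^*_\varepsilon(v)\,L+O\Big(K+\frac K{\varepsilon^2}L^{2/3}\log(2KML)\Big),
$$

*with an absolute implied constant.*

The proof is in Appendix F. Theorems 3.2 and 4.3, together with (4), give (1).

**Remark 3.** If Plan instead solves (5) separately for every vector of candidates, the same proof gives ratio one in exponential time. Spreading that computation over $K^M$ extra pulls gives leading constant one in polynomial time per step. Thus any two of the following are attainable together: polynomial time, a polynomial remainder, and a constant factor below two. Theorem 3.2 rules out all three.

## 5 Proof Sketch of Theorems 3.2 and 4.3

**Hardness.** When several arms tie in an objective, it suffices to sample one of them heavily. The heavily sampled arms must therefore cover a hypergraph. We add auxiliary arms whose cost falls as the covering arms are sampled more. For the best number of auxiliary arms, the gap between covers of relative size $1/q$ and $1$ becomes a factor $\rho(q)$ in $c^*_\varepsilon$. A policy with a smaller ratio would reveal which case holds through its stopping time.

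**Rounding.** The capped allocation $2\min\{\bar n,1\}$ certifies the best arms, and

$$
\tfrac12\cdot2\min\{\bar n,1\}+\tfrac12\,\Phi_\kappa(\bar n)=(2-\kappa)\,\bar n. \tag{7}
$$

If $\Phi_\kappa(\bar n)$ is feasible too, one of these two allocations has total at most $(2-\kappa)|\bar n|$.

Suppose that $\Phi_\kappa(\bar n)$ fails for some objective, and write $\bar n$ as a mixture of certifying allocations. Failure of the best arm forces the typical component to use a candidate with gap $O(\kappa\varepsilon)$ and allocation $\Omega(1/\kappa)$. Failure of such a candidate forces its mixture weight to be $O(\kappa^2)$. There must then be $\Omega(1/\kappa^2)$ candidates. A weighted count gives the sharp constant $8$.

## 6 Conclusions and Future Work

A tolerance makes optimal multi-objective identification computationally hard, and the resulting loss is exactly a factor of two. We have also found the leading correction for bounded width. The exact value of $R_k$ for each fixed $k\ge2$ remains open, as does the best constant in Theorem 4.1 when $2M$ is not a square. We have not optimised the constant $C$ or the remainder in Theorem 4.3.

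## Appendix A: Auxiliary Lemmas

We omit the index $m$ when the objective is fixed. Write

$$
g_i=\Delta_i/\varepsilon,\qquad p_i=(1+g_i)^2,\qquad h_a=2g_a-g_a^2 .
$$

Then

$$
d_{a,i}=(1+g_i-g_a)^2=p_i-h_a-2g_ag_i. \tag{8}
$$

For a candidate $a$ we have $h_a\ge g_a\ge0$, so $d_{a,i}\le p_i$. If $b$ is a best arm, then $d_{b,i}=p_i\ge1$ and $d_{a,b}=1-h_a\le1$.

**Lemma A.1.** *If $n\in\operatorname{conv}F_m$ and $b$ is a best arm of objective $m$, then $2\min\{n,1\}\in F_{m,b}$.*

*Proof.* Fix $i\ne b$. Every $n'\in F_{m,a}$ satisfies $n'_b\ge1/p_i$ and $n'_i\ge1/p_i$. For $a=b$ this is immediate. For $a\ne b$ it follows from $1/n'_a+1/n'_b\le1$ and $d_{a,i}\le p_i$. These linear inequalities pass to the convex hull. Since $p_i\ge1$, coordinates $b$ and $i$ of $2\min\{n,1\}$ are both at least $2/p_i$. ∎

In particular, $c^*_\varepsilon(v)\le4K/\varepsilon^2$.

**Lemma A.2.** *Let $0\le\xi<1/2$. If the margins of $(v',\varepsilon')$ and $(v,\varepsilon)$ satisfy $\gamma'_{a,i,m}\ge\gamma_{a,i,m}-\xi\varepsilon$ for all $a,i,m$, then $c^*_{\varepsilon'}(v')\le(1-2\xi)^{-2}c^*_\varepsilon(v)$.*

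*Proof.* Let $a$ be a candidate with $g_a\ge1/2$, let $b$ be a best arm, and let $n\in F_{m,a}$. Then $1/n_a+1/n_b\le1/4$ and $h_a\ge3/4$. For $i\notin\{a,b\}$, (8) gives $1/n_b+1/n_i\le1/4+d_{a,i}\le p_i$. Hence $n\in F_{m,b}$.

Some optimal answer for $(v,\varepsilon)$ therefore has all its margins at least $\varepsilon/2$. Its margins under $(v',\varepsilon')$ satisfy $\gamma'\ge(1-2\xi)\gamma>0$. Now rescale an optimal solution of (2). ∎

**Lemma A.3.** *For real $q\ge1$ and $x\in(0,1)$, let*

$$
A_q(x)=q\Big(\frac1x+\frac{q-1}{1-x}\Big)^{-1}.
$$

*Then $A_q(x)+1-x\le\rho(q)$, with equality at $x=1/(2+\sqrt{2q})$.*

*Proof.* With $x=1/(1+u)$, expansion gives

$$
A_q(x)+1-x=\frac{u(u+2q-1)}{(u+1)(u+q-1)}=\rho(q)-(\rho(q)-1)\frac{(u-1-\sqrt{2q})^2}{(u+1)(u+q-1)}. \qquad∎
$$

## Appendix B: Proof of Proposition 3.1

Let $N_i$ be the number of pulls of arm $i$ at time $\tau$. Write $H(s,t)=st/(s+t)$, with $H(0,0)=0$, and $\gamma^+=\max\{\gamma,0\}$.

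**Step 1: A finite family of events.** Suppose $\tau<(1-\zeta)c(v,\widehat I)L$. By (2), there are $m$ and $i\ne a=\widehat i_m$ with

$$
\tfrac12(\gamma_{a,i,m}^+)^2H(N_a,N_i)<(1-\zeta)L .
$$

This also holds when $c(v,\widehat I)=\infty$, because some margin is then nonpositive.

Let $J=\lceil4/\zeta\rceil$ and $\theta^*=N_i/(N_a+N_i)$, with $\theta^*=0$ if both counts vanish. Round $\theta^*$ to a multiple $\theta$ of $1/J$ in the direction of the nearer endpoint of $[0,1]$. Then $(\theta-\theta^*)^2\le(2/J)\theta^*(1-\theta^*)$, so

$$
\theta^2N_a+(1-\theta)^2N_i=H(N_a,N_i)+(N_a+N_i)(\theta-\theta^*)^2\le(1+2/J)H(N_a,N_i).
$$

Put $\sigma=\sqrt{1-\zeta/2}$ and $V=\frac12(\gamma^+_{a,i,m})^2\big(\theta^2N_a+(1-\theta)^2N_i\big)$. We have shown that one of the events

$$
\mathcal E(m,a,i,\theta)=\{\widehat i_m=a,\ V\le\sigma^2L\}
$$

occurs. There are at most $MK^2(J+1)\le6MK^2/\zeta$ of them.

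**Step 2: Change of measure.** Fix one such event and intersect it with $\{\tau\le T\}$ to obtain $\mathcal E_T$. Form $v'$ by lowering $\mu_{a,m}$ by $\theta\gamma^+_{a,i,m}$ and raising $\mu_{i,m}$ by $(1-\theta)\gamma^+_{a,i,m}$. Any further increase of $\mu_{i,m}$ makes $a$ incorrect. Probabilities of events determined by $T$ pulls are continuous in the means, so $\mathbb P_{v'}(\mathcal E_T)\le\delta$.

Let $\Lambda_t$ be the log-likelihood ratio of $v$ to $v'$, and let $V_t$ be $V$ evaluated with the counts at time $t$. For $p=1/\sigma$, the process $\exp(p\Lambda_t-(p^2-p)V_t)$ is a mean-one martingale under $v'$. Hölder's inequality and optional stopping give

$$
\mathbb P_v(\mathcal E_T)\le\big(\mathbb E_{v'}[e^{p\Lambda_\tau}\mathbf 1_{\mathcal E_T}]\big)^{1/p}\delta^{1-1/p}\le e^{(p-1)\sigma^2L}\,\delta^{1-\sigma}=\delta^{(1-\sigma)^2}.
$$

Since $1-\sigma\ge\zeta/4$, letting $T\to\infty$ and taking a union bound completes the proof. ∎

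## Appendix C: Proof of Theorem 3.2

Consider hypergraphs whose edges are nonempty and have at most $r$ vertices, with vertex weights summing to one. Say that *$(r,q)$ is hard* if, for every $\nu>0$, it is NP-hard to distinguish the following cases.

* **Yes:** some vertex cover has weight at most $1/q+\nu$.
* **No:** every vertex cover has weight at least $1-\nu$.

We use three published results.

1. $(r,r-1)$ is hard for every $r\ge3$ (Dinur et al., 2005).
2. $(2,\sqrt2)$ is hard (Khot, Minzer and Safra, 2017, 2023).
3. Under the Unique Games Conjecture, $(r,r)$ is hard for every $r\ge2$ (Khot and Regev, 2008).

A recent preprint (OpenAI, 2026) gives unconditional factor-two hardness for graphs. We do not rely on it.

**Lemma C.1.** *If $(r,q)$ is hard and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then $R_{r+1}\ge\rho(q)$ and $R_r\ge1+(\rho(q)-1)/4$. This remains true on the restricted instances of Theorem 3.2.*

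Theorem 3.2 follows, since $\rho(\sqrt2)>1.061$, $\rho(2)=9/8$, and $R_\infty\ge R_k$ for all $k$.

*Proof.* In this proof, implied constants depend only on $q$.

**Step 1: Removing weights.** We use the standard duplication argument. If there are $s_0$ vertices, replace a vertex of weight $w$ by $\lfloor w\lceil s_0/\nu\rceil\rfloor+1$ copies. Replace each edge by all choices of one copy of each of its vertices. A set of copies is a cover exactly when the vertices all of whose copies it contains form a cover. The minimum relative size of a cover thus changes by $O(\nu)$. After renaming $\nu$, we may assume an unweighted hypergraph on a set $V$ with $|V|\ge1/\nu$.

**Step 2: The instance.** Let $\varepsilon=1$, fix $s\in\{0,1\}$, and put

$$
P=(1+s)^2,\qquad x=\frac1{2+\sqrt{2q}},\qquad A=A_q(x),\qquad\lambda=\Big(\frac{P-x}A\Big)^2 .
$$

The arms are the vertices together with a set $U$ of $\lceil\lambda|V|\rceil$ auxiliary arms. There is one objective for each edge $e$ and each $u\in U$. In objective $(e,u)$, the arms of $e$ have mean $0$, arm $u$ has mean $-s$, and all other arms have mean $-2$. The width is at most $r+1$ if $s=0$, and at most $r$ if $s=1$.

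*Yes case.* Let $S$ be a small cover. Set $1/n_i=x$ on $S$, $1/n_i=1-x$ on $V\setminus S$, and $1/n_i=P-x$ on $U$. Since $x\le1/2$, this certifies any arm of $e\cap S$ for objective $(e,u)$. Its total is at most

$$
|V|\Big(\frac1A+\frac\lambda{P-x}+O(\nu)\Big)=|V|\Big(\frac{A+P-x}{A^2}+O(\nu)\Big).
$$

*No case.* Let $n\in\bigcap_mF_m$, and let $u\in U$ maximise $z=1/n_u$. Whichever candidate is certified for objective $(e,u)$, some $i\in e$ satisfies $1/n_i+z\le P$. Hence $\{i\in V:1/n_i\le P-z\}$ is a cover. By the Cauchy–Schwarz inequality,

$$
|n|\ge(1-\nu)|V|\Big(\frac1{P-z}+\frac\lambda z\Big)\ge(1-\nu)|V|\frac{(1+\sqrt\lambda)^2}P=(1-\nu)|V|\frac{(A+P-x)^2}{A^2P}.
$$

By Lemma A.3, the ratio of the two bounds tends, as $\nu\downarrow0$, to

$$
\Gamma=\frac{A+P-x}P=1+\frac{\rho(q)-1}P .
$$

Finally, in each objective $(e,u)$, raise one arm of $e$ by $\nu$. The best arms become unique and the candidates are unchanged. By Lemma A.2, applied in both directions, $c^*_\varepsilon$ changes by a factor $1+O(\nu)$.

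**Step 3: Simulating a policy.** Suppose a polynomial-time policy has ratio $R<\Gamma$ on these instances. For small constants $\nu$ and $\zeta$, Step 2 gives explicit numbers $Y$ and $Z$, with $1\le Z=O(|V|)$, such that

$$
c^*_\varepsilon\le Y\ \text{ in the Yes case},\qquad c^*_\varepsilon\ge Z\ \text{ in the No case},\qquad RY\le(1-3\zeta)Z .
$$

Choose $\delta=2^{-j}$ with $j$ polynomial in the size of the hypergraph. Take $j$ large enough that the remainder in (3) is at most $\zeta ZL$ and the bound of Proposition 3.1 is at most $\zeta/2$.

Consider the event $\{\tau<(1-\zeta)ZL\}$. In the Yes case $\mathbb E[\tau]\le(1-2\zeta)ZL$, so the event has probability at least $\zeta$ by Markov's inequality. In the No case it has probability at most $\zeta/2$.

Observing this event takes polynomially many pulls. Outside an event of negligible probability, the rewards are polynomially bounded and the policy reads polynomially many digits. Those digits can be sampled in polynomial time with negligible total variation error. A constant number of simulations therefore separates the two cases, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. The choices $s=0$ and $s=1$ yield the two claims. ∎

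## Appendix D: Proof of Theorem 4.1

Let $(a_m)$ and $n$ attain $c^*_\varepsilon(v)$, and put $y_i=1/n_i$. Write $I^*=(b_m)$, $B=\{b_1,\dots,b_M\}$ and $\rho=\rho(M)$. Call objective $m$ *switched* if $a_m\ne b_m$. We may assume that some objective is switched.

Let arm $o$ attain $x=\min_iy_i$. A switched objective has $y_{a_m}+y_{b_m}\le1$. Hence $x\le1/2$, and $y_{b_m}\le1-x$ for every switched $m$. Moreover,

$$
p_{i,m}\ge\max\{1,\,y_i+x\}\qquad\text{for all } m \text{ and } i\ne b_m. \tag{9}
$$

For $i\ne a_m$ this follows from $p_{i,m}\ge d_{a_m,i,m}\ge y_i+y_{a_m}$. For $i=a_m$ it follows from $y_i+x\le y_{a_m}+y_{b_m}\le1$.

**Step 1: A new allocation.** Put $z=\min\{1/2,\ 1-(1-x)/\rho\}$. For all $y>0$,

$$
z+y/\rho\le1+(y+x-1)/\rho\le\max\{1,\,y+x\}. \tag{10}
$$

Let $S=\{b\in B:y_b\le1-x\}$, and define $y'$ as follows.

* **Case 1:** $S\ne B$ or $o\in B$. Let $S'=S\cup\{o\}$. Set $y'_i=z$ on $S'$ and $y'_i=y_i/\rho$ elsewhere.
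* **Case 2:** $S=B$ and $o\notin B$. Let $S'=B$. Set $y'_i=z$ on $S'$, $y'_o=1-z$, and $y'_i=y_i/\rho$ elsewhere.

In both cases $s=|S'|\le M$.

**Step 2: Feasibility.** We check that $y'_{b_m}+y'_i\le p_{i,m}$ for $i\ne b_m$.

Suppose $b_m\in S$, so that $y'_{b_m}=z$. If $y'_i\in\{z,1-z\}$, the sum is at most one. If $y'_i=y_i/\rho$, use (9) and (10).

Suppose $b_m\notin S$. Then we are in Case 1, $b_m\ne o$, and $m$ is not switched. Thus $y'_{b_m}=y_{b_m}/\rho$ and $p_{i,m}\ge y_{b_m}+y_i\ge y_{b_m}+x$. The claim is immediate if $y'_i=y_i/\rho$, and follows from (10) if $y'_i=z$.

**Step 3: Cost.** We claim that $A_s(x)\le\rho z$. If $z=1-(1-x)/\rho$, this follows from Lemma A.3 and $\rho(s)\le\rho$. Otherwise $1-x\le\rho/2=\rho z$, and $A_s(x)\le1-x$ because $x\le1/2$.

In Case 1,

$$
\sum_{i\in S'}\frac1{y_i}\ge\frac1x+\frac{s-1}{1-x}=\frac s{A_s(x)}\ge\frac s{\rho z}.
$$

In Case 2, using $1-x\le\rho(1-z)$,

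$$
\sum_{i\in S'\cup\{o\}}\frac1{y_i}\ge\frac s{A_s(x)}+\frac1{1-x}\ge\frac1\rho\Big(\frac sz+\frac1{1-z}\Big).
$$

The allocation of every other arm is multiplied by $\rho$. Hence $\sum_i1/y'_i\le\rho|n|$.

**Step 4: Sharpness.** Take $K>M$ and $\mu_{i,m}=\xi\varepsilon\mathbf 1\{i=m\}$ with $0<\xi<1$. Every $d_{a,i,m}$ lies in $[(1-\xi)^2,(1+\xi)^2]$. The common answer $(1,\dots,1)$ can be certified with total $(1-\xi)^{-2}(1+\sqrt{K-1})^2$, by giving arm $1$ a share $\sqrt{K-1}$ times that of each other arm.

Certifying the best arms requires $y_b+y_i\le(1+\xi)^2$ whenever $b\le M<i$. By the Cauchy–Schwarz inequality, the total is at least $(1+\xi)^{-2}(\sqrt M+\sqrt{K-M})^2$.

If $2M$ is a square, choose $K=2M+2+2\sqrt{2M}$. Then $\sqrt{K-1}=\sqrt{2M}+1$ and $\sqrt{K-M}=\sqrt M+\sqrt2$. The ratio of the two bounds tends to $\rho(M)$ as $\xi\downarrow0$. ∎

## Appendix E: Proof of Lemma 4.2

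Since $\Phi_\kappa(n)$ decreases in $\kappa$, it suffices to treat $\kappa=\kappa_k$. By taking $C$ large, we may assume that $\kappa$ is below any fixed absolute constant. All implied constants in this proof are absolute and independent of $C$.

Omit $m$, and let arm $1$ be a best arm. Put $\widetilde n=\Phi_\kappa(n)$, $y_i=1/n_i$ and $\widetilde y_i=1/\widetilde n_i$. Then $\widetilde y_i=f(y_i)$ for the increasing function

$$
f(y)=\frac y{4-2\kappa-2\min\{y,1\}}\le\frac y{2-2\kappa}.
$$

Suppose, for a contradiction, that $\widetilde n$ certifies no candidate.

**Step 1: The mixture.** Write $n=\sum_a\pi_an^a$, where $\pi$ is a probability vector on the candidates and $n^a\in F_a$. Terms of zero weight are ignored. Put $x_a=1/n^a_a$.

By merging components, we may assume $n^a\notin F_1$ for $a\ne1$. Then $x_a<1/n^a_1$, since otherwise (8) would give $n^a\in F_1$. As $x_a+1/n^a_1\le1$, we obtain $x_a<1/2$.

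For $a\ne1$, let $w_a=h_a+x_a$. By (8),

$$
1/n^a_i\le p_i-w_a\quad(a\ne1,\ i\in[K]),\qquad 1/n^1_i\le p_i-x_1\quad(i\ne1). \tag{11}
$$

The case $i=a$ uses $x_a\le1-x_a$ and $p_a-h_a\ge1$. Define

$$
W=\sum_{a\ne1}\pi_aw_a,\qquad X=\pi_1x_1 .
$$

Convexity of $t\mapsto1/t$ gives

$$
y_i\le p_i-W-X\quad(i\ne1),\qquad y_1\le1-\pi_1-W+X. \tag{12}
$$

**Step 2: Failure of the best arm.** Since $\widetilde n\notin F_1$, some $i\ne1$ satisfies

$$
p_i<\widetilde y_1+\widetilde y_i\le\frac{p_i+1-\pi_1-2W}{2-2\kappa}.
$$

Using $p_i\ge1$, we get

$$
\pi_1+2W<2\kappa. \tag{13}
$$

For $b\ne1$, put $t_b=w_b+\kappa/2-W$. By (13), $t_b\ge-\kappa/2$ and

$$
\sum_{b\ne1}\pi_b\Big(\frac{3\kappa}4-t_b\Big)=\frac\kappa4-\pi_1\Big(\frac\kappa4+W\Big)\ge\frac\kappa4-O(\kappa^2). \tag{14}
$$

We now bound each positive term of this sum. Fix $b\ne1$ with $\pi_b>0$ and $t_b<3\kappa/4$. Then $w_b<5\kappa/4$, so $g_b$, $h_b$ and $x_b$ are all at most $5\kappa/4$. Consequently,

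$$
p_b=1+h_b+2g_b^2=1+h_b+O(\kappa^2),\qquad X\le\pi_1p_b=O(\kappa).
$$

**Step 3: Failure of $b$ bounds $n_b$ from above.** Uniformly over $y\ge1-\kappa$,

$$
f(y)\le\frac{1+\kappa}2+(1-g_b)(y-1)+O(\kappa^2). \tag{15}
$$

For $y\ge1$, this holds because $f$ is linear with slope $1/(2-2\kappa)\le1-g_b$. For $y=1-s$ with $0\le s\le\kappa$, it follows from

$$
f(1-s)=\frac{1-s}{2-2\kappa+2s}=\frac{1+\kappa}2-s+O(\kappa^2).
$$

Since $\widetilde n\notin F_b$, there is $i\ne b$ with $\widetilde y_b+\widetilde y_i>d_{b,i}$. By (8) and $p_i-1\ge2g_i$,

$$
d_{b,i}\ge1-h_b+(1-g_b)(p_i-1).
$$

By (12), $\widetilde y_i\le f(p_i-W+X)$, including when $i=1$. The argument of $f$ is at least $1-\kappa$, so (15) applies. The terms $(1-g_b)(p_i-1)$ cancel, leaving

$$
\widetilde y_b\ge\frac12-\Big(\frac\kappa2+h_b-W+X\Big)-O(\kappa^2).
$$

Taking reciprocals and using $(4-2\kappa)n_b\le\widetilde n_b+2$, we obtain

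$$
n_b\le1+\kappa+h_b-W+X+O(\kappa^2). \tag{16}
$$

**Step 4: The weight of $b$ is small.** Apply $t\ge2-1/t$ and (11) to each $n^a_b$ with $a\ne b$. For $a=b$, use $n^b_b=1/x_b\ge(2-p_b+w_b)+(1/x_b-2)$. Summing with the weights $\pi_a$ gives

$$
n_b\ge2-p_b+W+X+\pi_b\Big(\frac1{x_b}-2\Big).
$$

Comparison with (16) yields

$$
\pi_b\Big(\frac1{x_b}-2\Big)\le\kappa+2h_b-2W+O(\kappa^2)=2(t_b-x_b)+O(\kappa^2).
$$

Write $t^+=\max\{t,0\}$. Since $2x(t-x)\le(t^+)^2/2$ for $x\ge0$, and since $x_b,t_b^+=O(\kappa)$,

$$
\pi_b\le\tfrac12(t_b^+)^2+O(\kappa^3).
$$

As $0<3\kappa/4-t_b\le5\kappa/4$, it follows that

$$
\pi_b\Big(\frac{3\kappa}4-t_b\Big)\le\max_{t\ge0}\frac{t^2}2\Big(\frac{3\kappa}4-t\Big)+O(\kappa^4)=\frac{\kappa^3}{32}+O(\kappa^4).
$$

**Step 5: Counting.** The sum (14) has at most $k$ terms, so

$$
\frac\kappa4-O(\kappa^2)\le k\Big(\frac{\kappa^3}{32}+O(\kappa^4)\Big).
$$

Thus $\sqrt8\le\kappa\sqrt k\,(1+C_1\kappa)$ for an absolute constant $C_1$. Since $\kappa\sqrt k\le\sqrt8$, this gives $\sqrt8\le\kappa(\sqrt k+C_1\sqrt8)$. That contradicts $\kappa=\sqrt8/(\sqrt k+C)$ once $C>C_1\sqrt8$. ∎

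## Appendix F: Proof of Theorem 4.3

Write $\alpha=\min\{\alpha_k,\rho(M)\}$.

**Lemma F.1.** *The allocation returned by $\mathrm{Plan}(v,\varepsilon,J)$ always satisfies $|n|\le4K$. If $v$ has width at most $k$, then*

$$
\frac2{\varepsilon^2}|n|\le(1+O(1/J))\,\alpha\,c^*_\varepsilon(v).
$$

*Proof.* Put $\eta=1/J$. Let $n'\in F_{m,a}$, $D=\min_{i\ne a}d_{a,i,m}$ and $x_0=1/n'_a\in(0,D)$. Choose $j=\lceil(J-1)x_0/D\rceil\in[J-1]$ and $x=jD/J$. Then

$$
(1-\eta)x_0\le x\le(1-\eta)x_0+\eta D .
$$

Hence $d_{a,i,m}-x\ge(1-\eta)(d_{a,i,m}-x_0)\ge(1-\eta)/n'_i$ for $i\neq a$, and so $n^{m,a,j}\le n'/(1-\eta)$. Applying this to optimal allocations gives

$$
\frac2{\varepsilon^2}|\bar n|\le\frac{c^*_\varepsilon(v)}{1-\eta},\qquad\frac2{\varepsilon^2}|n^\circ|\le\frac{c(v,I^*)}{1-\eta}.
$$

The second inequality gives the factor $\rho(M)$ by Theorem 4.1. It also gives the factor $\alpha_1=1$, since $I^*$ is the only vector of candidates when $k=1$.

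By Lemma A.1, $|n^\circ|\le|2\min\{\bar n,1\}|/(1-\eta)\le4K$. For $k\ge2$, let $\kappa$ be the largest multiple of $\eta$ not exceeding $\kappa_k$. Lemma 4.2 shows that $\Phi_\kappa(\bar n)\in\bigcap_mF_m$. By (7),

$$
\min\{|n^\circ|,\ |\Phi_\kappa(\bar n)|\}\le\frac{(2-\kappa)|\bar n|}{1-\eta}\le\frac{(\alpha_k+\eta)|\bar n|}{1-\eta}. \qquad∎
$$

**Correctness.** Condition on stage 1, which fixes $I$ and the counts $N_i$. For a pair $(m,i)$ in (6), put $\sigma^2=N_{i_m}^{-1}+N_i^{-1}$ and $\gamma=\gamma_{i_m,i,m}$. Allowing for the rounding of rewards, the left side of (6) lies in

$$
[\gamma-2\eta\varepsilon+\sigma Z,\ \gamma+\sigma Z] \tag{17}
$$

for a standard normal $Z$.

If $I$ is incorrect, some fixed pair has $\gamma<0$. That pair passes (6) with probability at most $e^{-(L+1)}\le\delta/2$. In stage 3, a Gaussian union bound puts all the rounded empirical means within $\varepsilon/2$ of the true means with probability at least $1-\delta/2$. The empirical best arms are then correct. The policy always stops, so it is $(\varepsilon,\delta)$-PAC.

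**Expected number of pulls.** Let $\mathcal G$ be the event that all entries of $\widehat v$ are within $\eta\varepsilon$ of those of $v$. Then $\mathbb P(\mathcal G^c)\le2KMe^{-\ell}=1/L$. On $\mathcal G$, the margins $\widehat\gamma$ of $(\widehat v,\widehat\varepsilon)$ satisfy

$$
\gamma-6\eta\varepsilon\le\widehat\gamma\le\gamma-2\eta\varepsilon. \tag{18}
$$

Every empirical candidate is therefore a true candidate, so $(\widehat v,\widehat\varepsilon)$ has width at most $k$. Since $6\eta\le1/4$, Lemmas A.2 and F.1 show that, on $\mathcal G$, stage 2 uses at most

$$
K+(1+O(\eta))\,\alpha\,c^*_\varepsilon(v)L'=\alpha\,c^*_\varepsilon(v)L+O(K+K\varepsilon^{-2}L^{2/3}\ell)
$$

pulls. Here we used $c^*_\varepsilon(v)\le4K/\varepsilon^2$ and $L'=L+O(\ell\sqrt L)$. On $\mathcal G^c$, stage 2 uses $O(K+K\varepsilon^{-2}L')$ pulls, which contributes $O(K+K\varepsilon^{-2}\ell)$ in expectation.

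The planned allocation certifies $I$ for $(\widehat v,\widehat\varepsilon)$, so every pair in (6) has $\widehat\gamma\ge\sigma\sqrt{2L'}$. On $\mathcal G$, (17) and (18) show that a pair can fail only if $Z<-\sqrt{2\ell}$. Stage 3 is thus reached with probability at most $1/L+KMe^{-\ell}\le2/L$, and it contributes $O(K+K\varepsilon^{-2}\ell)$ in expectation. Stage 1 uses $O(K+K\varepsilon^{-2}L^{2/3}\ell)$ pulls. Adding these contributions proves the stated bound.

**Running time.** Apart from averaging rewards, the policy solves two rational linear programs with $O(KMJ)$ variables and checks $O(K^2MJ)$ inequalities. Replacing $L+1$, $\ell$, and then $L'$ by slightly larger integers makes (6) a rational comparison after squaring, and changes only the implied constants. The other sample sizes may be rounded up in the same way. The policy is therefore polynomial-time. ∎
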